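\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\title{A Short Proof of the Logarithmic Bound for Online Learning
of Maximum Tardiness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit online learning for minimizing maximum tardiness (OMMT) with
\(n\) jobs and \(T\) rounds. Chen, Hatano, and Takimoto showed that, in the
adversarial setting, expected \(\alpha\)-regret \(O(n^2\sqrt T)\) is
attainable with \(\alpha=O(\log n)\), and that this order of \(\alpha\) is
optimal. We give a short, self-contained proof. Its longest part, the
analysis of the reduction from vector losses to scalar losses, becomes a
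single summation by parts, and every constant is preserved. An elementary
threshold argument replaces the appeal to non-convex online learning and
lowers the regret to \(O(n^{3/2}\sqrt T)\). We also shorten the lower bound
and the stochastic analysis of Follow-the-Leader. For a unique optimum with
gap \(\Delta\), the latter now gives expected regret \(O(\log n/\Delta^2)\).
\end{abstract}

\section{Introduction}

Ordering jobs on one machine so that none finishes long after its due date
is among the oldest scheduling problems. When the data are known, a greedy
rule solves it~\cite{Lawler}. Chen, Hatano, and Takimoto~\cite{CHT}
introduced a repeated version, OMMT, in which the order must be fixed before
each round's data arrive. Every job accumulates tardiness over the rounds.
The learner pays the largest total, \(\ALG_T\), and competes with the cost
\(\OPT_T\) of the best fixed order.

Their main theorem is that the best factor achievable in the adversarial
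setting is \(\Theta(\log n)\). Their algorithm averages the job losses with
exponential weights and passes this surrogate loss to
Follow-the-Perturbed-Leader (FTPL), which solves one polynomial-size
mixed-integer program (MIP) per round. It satisfies
\begin{equation}\label{eq:CHT}
 \E[\ALG_T]\le\frac{\ln n+2}{\ln(4/3)}\,\OPT_T+\frac{\ln n+2}{\ln2}+6R_T,
 \qquad R_T=O(n^2\sqrt T),
\end{equation}
where \(R_T\) bounds the expected surrogate regret
\cite[Theorems 4 and 6, Corollary 1]{CHT}. No factor below
\((\log_2n)/16\) allows a sublinear additive term \cite[Theorem 3]{CHT}.

The difficulty in \eqref{eq:CHT} is to bound the surrogate loss of the best
fixed order, because the weights follow the learner's losses and not those
of that order. The existing proof \cite[Appendix D]{CHT} passes to finite
differences of a second potential, rewrites their sum as a double sum with
telescoping coefficients, applies a superadditivity lemma, and returns to
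the surrogate loss through gradient stability. We need none of these steps.
A normalized weight can fall only because the normalizer grows. Summation by
parts turns this observation into the required bound, which is
inequality~\eqref{eq:key} below.

Section~\ref{sec:adv} proves the whole theorem from first principles. The
reduction holds on every run, for any surrogate learner, with the constants
of~\cite{CHT}. For FTPL we obtain \(R_T\le2n^{3/2}\sqrt T\). In~\cite{CHT},
the bound \eqref{eq:CHT} is proved for a fixed sequence and a parameter tuned
to \(\OPT_T\). We remove both restrictions at the cost of a constant factor.
Section~\ref{sec:stoch} is independent of the main theorem and gives a short
proof of the stochastic bounds \cite[Theorems 1 and 2]{CHT}. We do not
revisit the results of~\cite{CHT} on multiple stochastic optima, on the
running time of Follow-the-Leader, or on the failure of the be-the-leader
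lemma for norms.

\subsection{Related Work}

The surrogate reduction is due to Kesselheim and Singla~\cite{KS}, whose
analysis is the one adapted in~\cite{CHT}. We keep their algorithm and their
plan of bounding the growth of a potential by a fraction of itself. Our
contribution is the estimate for the comparator. Kesselheim, Molinaro, and
Singla~\cite{KMS} treat more general norms through a smooth-game inequality
for gradient-stable potentials. For budget constraints, Sarkar,
Mukhopadhyay, and Sinha~\cite{SMS} bound the comparator directly by using
unnormalized, increasing weights. That method needs a learner that adapts to
the scale of its losses, so it does not give the reduction proved here. In a
study of gradient flow, Benhaim, Bach, and Kunstner~\cite{BBK} also control
the variation of a softmax by the logarithm of its normalizer.

The FTPL bound in~\cite{CHT} is derived from a theorem of Suggala and
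Netrapalli~\cite{SN}. We use instead the be-the-leader argument of Kalai and
Vempala~\cite{KV} and the coordinatewise stability argument of Dud\'ik et
al.~\cite{Dudik}, with adaptivity handled as in~\cite{HP}. These known ideas
already give \(O(n^2\sqrt T)\). We save a further \(\sqrt n\) because the
loss of one job involves only \(n\) of the \(n^2\) coordinates. The lower
bound, like that of~\cite{CHT}, uses the halving adversary of Azar, Naor, and
Rom~\cite{ANR}. Doubling a guess for the optimum is standard in load
balancing~\cite{AAFPW}.

\section{Preliminaries}

Let \(n\ge2\), \([n]=\{1,\dots,n\}\), and \(x_+=\max\{x,0\}\). A schedule is
a permutation \(\sigma\in\Sn\) that places job \(i\) in position
\(\sigma(i)\). Inequalities between vectors are coordinatewise.

\subsection{The OMMT Model}

In round \(t\in[T]\) the learner commits to \(\sigma^{(t)}\in\Sn\). It then
sees processing times \(p_i^{(t)}\ge0\) and due dates \(d_i^{(t)}\ge0\),
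which determine the loss vector \(\bell^{(t)}(\sigma)\) with coordinates
\[
 \ell_i^{(t)}(\sigma)=\frac1n
 \Bigl(\sum_{j:\,\sigma(j)\le\sigma(i)}p_j^{(t)}-d_i^{(t)}\Bigr)_+ .
\]
As in~\cite{CHT}, all these losses are assumed to lie in \([0,1]\). Put
\[
 \ALG_T=\Bigl\|\sum_{t=1}^T\bell^{(t)}(\sigma^{(t)})\Bigr\|_\infty,
 \qquad
 \OPT_T=\min_{\sigma\in\Sn}\Bigl\|\sum_{t=1}^T\bell^{(t)}(\sigma)\Bigr\|_\infty .
\]
The \(\alpha\)-regret is \(\alpha\text{-}\Reg_T=\ALG_T-\alpha\OPT_T\), and
\(\Reg_T\) denotes the \(1\)-regret.

\section{Stochastic OMMT}\label{sec:stoch}

Suppose that the rounds are i.i.d. Assume that
\(\|\E\,\bell(\sigma)\|_\infty\) has a unique minimizer \(\sigma^\star\),
with value \(L^\star\), and let \(L^\star+\Delta\) be the second smallest
value. Follow-the-Leader (FTL) plays in round \(t\) any schedule that attains
\(\OPT_{t-1}\).

\begin{theorem}
FTL satisfies \(\E[\Reg_T]\le1+(4\ln n+2)/\Delta^2\). For each
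\(\delta\in(0,1)\), it satisfies \(\Reg_T\le1+2\ln(n^2/\delta)/\Delta^2\)
with probability at least \(1-\delta\).
\end{theorem}

\begin{proof}
Rename the jobs so that \(\sigma^\star\) is the identity. For \(i\le k\) let
\(X_{ik}=(p_1+\dots+p_k-d_i)_+/n\). The losses of \(\sigma^\star\) are the
\(X_{kk}\), so \(\E X_{kk}\le L^\star\). For \(i<k\), move job \(i\) directly
behind job \(k\), as in Lawler's exchange argument~\cite{Lawler}. Its loss
becomes \(X_{ik}\) and no other job is delayed, so
\(\E X_{ik}\ge L^\star+\Delta\). Moreover, every \(\sigma\ne\sigma^\star\) has
some \(X_{ik}\) with \(i<k\) among its losses: take the last position \(k\)
that holds a job \(i\ne k\).

Call \(t\) \emph{bad} if, averaged over the first \(t\) rounds, some
\(X_{kk}\) is at least \(\Delta/2\) above its mean, or some \(X_{ik}\) with
\(i<k\) is at least \(\Delta/2\) below its mean. If \(t\) is not bad, only
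\(\sigma^\star\) attains \(\OPT_t\). Let \(\tau\) be the last bad
\(t\in[T]\), or \(0\) if there is none. Then \(\Reg_T\le\tau+1\). This is
trivial if \(\tau=T\). Otherwise \(\sigma^\star\) attains \(\OPT_T\) and is
played from round \(\tau+2\) on.

Let \(S_t\) be the centered sum over \(t\) rounds of one of the variables
\(X_{kk}\) or \(-X_{ik}\). Hoeffding's lemma~\cite{Hoeffding} gives
\(\E e^{2\Delta S_1}\le e^{\Delta^2/2}\), so
\(\exp(2\Delta S_t-t\Delta^2/2)\) is a nonnegative supermartingale starting
at \(1\). If \(S_t\ge t\Delta/2\) for some \(t\ge m>0\), it reaches
\(e^{m\Delta^2/2}\). By the maximal inequality, this has probability at most
\(e^{-m\Delta^2/2}\). Hence
\(\Prob(\tau\ge m)\le\min\{1,n^2e^{-m\Delta^2/2}\}\). This gives the second
claim, and integration over \(m\) gives the first. \qed
\end{proof}

\section{Adversarial OMMT}\label{sec:adv}

An \emph{adaptive} environment may choose the data of round \(t\) in view of
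all earlier rounds. It does not see the learner's random draw for round
\(t\).

\subsection{Lower Bound on \texorpdfstring{\(\alpha\)}{alpha}-Regret}

We use instances in which exactly the later half of the active jobs are
tardy. The comparator then charges each job in at most one phase.

\begin{theorem}\label{thm:lower}
Let \(n=2^K\), and let \(K\) divide \(T\). Against any learner, an adaptive
environment can force \(\ALG_T\ge T/4\) and \(\OPT_T\le T/K\). Hence
\(\alpha\text{-}\Reg_T\ge(K/4-\alpha)T/K\) for all \(\alpha\ge0\).
\end{theorem}

\begin{proof}
Play \(K\) phases of \(L=T/K\) rounds, starting with the active set
\(A_1=[n]\). In phase \(k\), put \(m=|A_k|\). Give active jobs
\((p_i,d_i)=(2n/m,\,n)\) and all others \((0,\,2n)\). Inactive jobs lose
nothing. In any schedule the \(j\)th active job loses \((2j/m-1)_+\le1\), and
these losses average \(1/4+1/(2m)\). After the phase, let \(A_{k+1}\) be the
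half of \(A_k\) with the largest cumulative losses.

The average cumulative loss of the active jobs rises by at least \(L/4\) in
each phase and does not fall at a halving. Thus \(\ALG_T\ge T/4\). Now take
a schedule in which each of the nested sets \(A_k\) is a prefix. In phase
\(k\) its tardy jobs are those of \(A_k\setminus A_{k+1}\). These sets are
disjoint, so \(\OPT_T\le L\). \qed
\end{proof}

For \(c>0\) and \(\alpha<K/16-c\), this exceeds the bound \(cT/(2K)\) of
\cite[Theorem 3]{CHT}. Halving by expected cumulative loss gives a fixed
sequence on which the same bound holds in expectation.

\subsection{Reduction to a Surrogate Online Learning Problem}

In this subsection the learner picks \(x^{(t)}\) from an arbitrary set
\(\mathcal X\), and the losses are arbitrary maps
\(\bm v^{(t)}:\mathcal X\to[0,1]^d\). Define \(\ALG_T\) and \(\OPT_T\) as
before. As in~\cite{CHT}, minima over \(\mathcal X\) are taken to exist.
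Given \(\eta>0\), set
\[
 \bm V^{(t)}=\sum_{s=1}^t\bm v^{(s)}(x^{(s)}),\qquad
 Z_t=\sum_{i=1}^de^{\eta V_i^{(t)}},\qquad
 g_i^{(t+1)}=\frac{e^{\eta V_i^{(t)}}}{Z_t}\qquad(0\le t\le T).
\]
Each \(\bm g^{(t)}\) is a probability vector. The surrogate loss and the
realized surrogate regret are
\[
 f^{(t)}(x)=\langle\bm g^{(t)},\bm v^{(t)}(x)\rangle,\qquad
 r_T=\sum_{t=1}^Tf^{(t)}(x^{(t)})-\min_{x\in\mathcal X}\sum_{t=1}^Tf^{(t)}(x).
\]

\begin{theorem}\label{thm:reduction}
Let \(0<\gamma<c<1\) and \(B\ge0\). Put
\(\eta=\min\{\ln(c/\gamma),\ \ln(1+\gamma)/B\}\), omitting the second term if
\(B=0\). Every run with \(\OPT_T\le B\) satisfies
\[
 \ALG_T\le\Bigl(\ln d+\frac c{1-c}\Bigr)
 \Bigl(\frac B{\ln(1+\gamma)}+\frac1{\ln(c/\gamma)}\Bigr)
 +\frac c{\gamma(1-c)}\,r_T .
\]
\end{theorem}

\begin{proof}
Put \(\lambda_t=\ln(Z_t/Z_{t-1})\ge0\) and
\(\Lambda=\sum_{t=1}^T\lambda_t=\ln(Z_T/d)\). The numerators of the weights
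never decrease, so
\[
 \bm g^{(t+1)}\ge e^{-\lambda_t}\bm g^{(t)}\ge(1-\lambda_t)\,\bm g^{(t)} .
\]
Let \(x^\star\) attain \(\OPT_T\), and let
\(\bm U^{(t)}=\sum_{s=1}^t\bm v^{(s)}(x^\star)\in[0,B]^d\). Summation by parts
gives
\begin{equation}\label{eq:key}
 \sum_{t=1}^Tf^{(t)}(x^\star)
 =\langle\bm g^{(T+1)},\bm U^{(T)}\rangle
 +\sum_{t=1}^T\langle\bm g^{(t)}-\bm g^{(t+1)},\bm U^{(t)}\rangle
 \le B(1+\Lambda).
\end{equation}
For \(z\in[0,1]\) we have \(e^{\eta z}-1\le\eta e^\eta z\le(\eta c/\gamma)z\).
Therefore
\[
 \lambda_t\le e^{\lambda_t}-1
 =\sum_{i=1}^dg_i^{(t)}\bigl(e^{\eta v_i^{(t)}(x^{(t)})}-1\bigr)
 \le\frac{\eta c}\gamma f^{(t)}(x^{(t)}).
\]
Sum over \(t\), and use \eqref{eq:key} and \(\eta B\le\gamma\):
\[
 \Lambda\le\frac{\eta c}\gamma\bigl(B(1+\Lambda)+r_T\bigr)
 \le c(1+\Lambda)+\frac{\eta c}\gamma\,r_T .
\]
Solving for \(\Lambda\) yields
\[
 \ALG_T\le\frac{\ln Z_T}\eta=\frac{\ln d+\Lambda}\eta
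 \le\frac1\eta\Bigl(\ln d+\frac c{1-c}\Bigr)+\frac c{\gamma(1-c)}\,r_T .
\]
Finally, \(1/\eta\le B/\ln(1+\gamma)+1/\ln(c/\gamma)\). \qed
\end{proof}

For a fixed sequence, set \(B=\OPT_T\) and take expectations. The result is
exactly \cite[Theorem 4]{CHT}, with the same \(\eta\) and the same constants.

\subsection{FTPL}

We return to OMMT, where \(d=n\) and \(\bm v^{(t)}=\bell^{(t)}\).
Following~\cite{CHT}, identify \(\sigma\) with the matrix
\(\Pi_{ji}=\mathbf 1\{\sigma(j)\le\sigma(i)\}\). Then
\(\ell_i^{(t)}(\Pi)=\frac1n(\sum_j\Pi_{ji}p_j^{(t)}-d_i^{(t)})_+\) depends only
on column \(i\) of \(\Pi\). In round \(t\), FTPL draws a fresh \(n\times n\)
matrix \(\bm\xi^{(t)}\) of independent exponential variables of rate \(\rho\).
Breaking ties in a fixed order, it plays the schedule \(\Pi^{(t)}\) that
minimizes
\[
 \sum_{s=1}^{t-1}f^{(s)}(\Pi)-\langle\bm\xi^{(t)},\Pi\rangle .
\]
This is the MIP of~\cite{CHT}. Schedules are the binary matrices with
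\(\Pi_{ii}=1\), \(\Pi_{ij}+\Pi_{ji}=1\), and \(\Pi_{ij}+\Pi_{jk}-\Pi_{ik}\le1\)
for distinct indices. Each positive part has a nonnegative coefficient, so it
can be replaced by a variable bounded below by zero and by its argument. The
program has \(O(n^2+nt)\) variables and \(O(n^3+nt)\) constraints.

\begin{theorem}\label{thm:ftpl}
In any adaptive environment, FTPL satisfies \(\E[r_T]\le n^2/\rho+\rho nT\).
For \(\rho=\sqrt{n/T}\), this bound equals \(2n^{3/2}\sqrt T\).
\end{theorem}

\begin{proof}
Draw one more perturbation \(\bm\xi\), independent of the run. For
\(0\le t\le T\), let \(Q_t\) minimize
\(F_t(\Pi)=\sum_{s\le t}f^{(s)}(\Pi)-\langle\bm\xi,\Pi\rangle\), with the same
rule for ties. Since \(\bm\xi^{(t)}\) is independent of
\(f^{(1)},\dots,f^{(t)}\), we have
\(\E f^{(t)}(\Pi^{(t)})=\E f^{(t)}(Q_{t-1})\). Summing
\(f^{(t)}(Q_t)\le\min F_t-\min F_{t-1}\) gives
\[
 \sum_{t=1}^Tf^{(t)}(Q_t)\le\min F_T-\min F_0
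 \le\min_\Pi\sum_{t=1}^Tf^{(t)}(\Pi)+\sum_{i,j}\xi_{ji}.
\]
The last sum has mean \(n^2/\rho\). It remains to show that
\(\E[f^{(t)}(Q_{t-1})-f^{(t)}(Q_t)]\le\rho n\), which we do conditionally on
the run.

Fix \(j\ne i\) and all entries of \(\bm\xi\) except \(\xi_{ji}\). Let
\(a_t(b)\) be the minimum of \(F_t\) over schedules with \(\Pi_{ji}=b\),
computed with \(\xi_{ji}=0\). Almost surely, \((Q_t)_{ji}=1\) exactly when
\(\xi_{ji}>a_t(1)-a_t(0)\). Since \(0\le f^{(t)}\le1\), both differences
\(a_t(b)-a_{t-1}(b)\) lie in \([0,1]\). The threshold therefore moves by at
most \(1\) from \(t-1\) to \(t\). The density of \(\xi_{ji}\) is at most
\(\rho\), so the entry changes with probability at most \(\rho\).

Thus \(Q_{t-1}\) and \(Q_t\) differ in column \(i\) with probability at most
\(\rho n\), and \(\E[\ell_i^{(t)}(Q_{t-1})-\ell_i^{(t)}(Q_t)]\le\rho n\).
Averaging over \(i\) with the weights \(g_i^{(t)}\) finishes the proof. \qed
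\end{proof}

Insert this bound into Theorem~\ref{thm:reduction}, with \(\gamma=1/3\) and
\(c=2/3\).

\begin{corollary}\label{cor:main}
In any adaptive environment in which \(\OPT_T\le B\) always holds, the
algorithm with parameter \(B\) satisfies
\[
 \E[\ALG_T]\le\frac{\ln n+2}{\ln(4/3)}\,B+\frac{\ln n+2}{\ln2}
 +12\,n^{3/2}\sqrt T .
\]
\end{corollary}

For a fixed sequence and \(B=\OPT_T\), this gives \eqref{eq:CHT} with a
smaller last term. Together with Theorem~\ref{thm:lower}, it completes the
proof of the main theorem. Restarts remove the need to know \(B\).

\begin{corollary}
There is an algorithm, given only \(n\) and \(T\), that achieves
\(\E[\alpha\text{-}\Reg_T]=O(n^{3/2}\sqrt T)\) with \(\alpha=O(\log n)\) in
every adaptive environment. It solves two polynomial-size MIPs per round.
\end{corollary}

\begin{proof}
Let \(B_k=2^kn^{3/2}\sqrt T/\ln n\ge1\) for \(k\ge0\). Assign round \(t\) to
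epoch \(k\), where \(k\) is the least index with \(\OPT_{t-1}+1\le B_k\). The
value \(\OPT_{t-1}\) is found by the MIP above with a min--max objective.
Epochs are intervals, since \(\OPT_t\) is nondecreasing. In epoch \(k\), run a
fresh copy of the algorithm with parameter \(B_k\).

Since \(\OPT_t\le\OPT_{t-1}+1\), the optimum over the rounds of epoch \(k\) is
at most \(B_k\). Pad the epoch to length \(T\) with rounds of zero loss, and
apply Corollary~\ref{cor:main} conditionally on the history at its start. Its
expected cost is at most \(CB_k\ln n\) for an absolute constant \(C\). The
last parameter used is at most \(\max\{B_0,2(\OPT_T+1)\}\), so the parameters
used sum to at most \(4\OPT_T+6B_0\). By the triangle inequality,
\[
 \E[\ALG_T]\le4C\ln n\cdot\E[\OPT_T]+6C\,n^{3/2}\sqrt T ,
\]
as required. \qed
\end{proof}

\section{Conclusion and Future Work}

The logarithmic guarantee for OMMT rests on two elementary facts. Exponential
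weights fall no faster than their normalizer grows, and each entry of the
perturbed leader is decided by a slowly moving threshold. The proofs above
also improve the dependence on \(n\) in both settings, as asked
in~\cite{CHT}. They do not decide whether \(\alpha=O(\log n)\) can be achieved
in polynomial time.

\end{document}
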